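# Sure Convergence of Empirical Means with Alpha-Mixing Input Sequences, and an Application to Learning with Zero Failure Probability

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose $a(k)$ is a positive sequence decreasing to zero. We ask whether a stationary process with alpha-mixing coefficients at most $a(k)$ can have empirical means that converge *surely*, meaning that the probability of an error larger than $\epsilon$ is exactly zero from some sample size on, for every $\epsilon$. It is shown that this is possible if and only if $\sum_k 1/\log(1/a(k))=\infty$. When the series diverges, as it does for every geometric rate, sure convergence can be achieved uniformly over any countable Glivenko–Cantelli class, with any prescribed marginal, by a beta-mixing process. When it converges, every nontrivial indicator function obeys an exponential lower bound. The same criterion determines how fast a strictly ergodic subshift can mix. For PAC learning there is no such threshold: zero failure probability is attainable at every positive mixing rate, and upper and lower bounds are given on the number of samples required.**

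## I. Introduction

Let $(X,\mathcal S)$ be a standard Borel space, and let $\tilde P$ be a stationary law on $X^{\mathbb Z}$ with one-dimensional marginal $P_0$. For a bounded measurable function $f$ with mean $P_0f$, put

$$\hat E_m(f;\mathbf x):=\frac1m\sum_{i=1}^m f(x_i),\qquad q(m,\epsilon;\tilde P):=\tilde P\{|\hat E_m(f;\mathbf x)-P_0f|>\epsilon\}.$$

Vidyasagar [14] gave explicit bounds showing that $q(m,\epsilon;\tilde P)\to0$ for every $\alpha$-mixing process, and deduced that concept classes learnable from i.i.d. inputs are learnable from $\alpha$-mixing inputs. For geometric mixing rates, inequalities of Bernstein type appear in [10], [11]. All of these results treat dependence as a loss, and estimate how much of the i.i.d. behaviour survives.

This note asks whether dependence can instead remove the failure probability altogether. *Can an $\alpha$-mixing process satisfy $q(m,\epsilon;\tilde P)=0$ for every $\epsilon>0$ and all $m\ge m_0(\epsilon)$? If so, how fast can it mix?* We call this property **sure convergence**. It says that, outside one null set, every window of $m_0(\epsilon)$ consecutive samples on every path is accurate to within $\epsilon$. Sure convergence holds trivially when the sums of $f$ telescope, so the question concerns indicator functions and, more generally, whole families of functions.

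An irrational rotation gives sure convergence for intervals, but it does not mix. Mixing works against sure convergence: if one stretch of samples can be biased, then two distant stretches should be able to be biased together, then four, and so on. We determine exactly when this reasoning is valid. Call $a:\mathbb N\to(0,1/4]$ a **rate** if it is nonincreasing and tends to zero. No other regularity is assumed. Sure convergence is compatible with $\alpha(k)\le a(k)$ if and only if

$$\sum_{k=1}^\infty\frac1{\log(1/a(k))}=\infty. \tag{1}$$

Thus it is compatible with every geometric rate, and even with $e^{-k\log k}$, but not with $e^{-k(\log k)^{1+\delta}}$ for any $\delta>0$.

Two lines of earlier work are closest to this result. In ergodic theory, sure convergence of all word frequencies is called unique ergodicity. It is compatible with positive entropy [6] and with isomorphism to a Bernoulli shift [5], and by the Jewett–Krieger theorem [8], [9] every ergodic system has a uniquely ergodic model. Mixing coefficients are not preserved by isomorphism, so these theorems give no bound on $\alpha(k)$. To our knowledge, no nontrivial uniquely ergodic subshift with geometric $\alpha$-mixing was known. In the other direction, Bryc and Dembo [4] proved a large deviation principle for rates faster than $e^{-k(\log k)^{1+\delta}}$. Our proof that (1) is necessary is a short doubling argument in the spirit of their use of approximate subadditivity.

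The main contribution is the construction showing that (1) is sufficient. It repeatedly deletes long runs of atypical blocks from a finitely dependent process, in such a way that the range of dependence is governed by the length of one block and not by the length of the run. It uses the finitely dependent colouring of Holroyd and Liggett [7], and the description of one-dependent binary processes by their run probabilities, due to Aaronson, Gilat, Keane and de Valk [1]. The construction is afterwards applied to PAC learning under a fixed distribution.

## II. Mixing and Finitely Dependent Processes

This section fixes the definitions and quotes the one special result that is used without proof. See [3] for background.

A function on $X^{\mathbb Z}$ is **local** if it is bounded, measurable, and depends on finitely many coordinates. Let $\mu$ be a stationary law, with expectation $E$. Given $k\ge1$, let $E^\otimes$ denote expectation when $(x_i)_{i\le0}$ and $(x_i)_{i\ge k}$ keep their own laws but are made independent. Then

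$$\alpha(k):=\sup_{A,B}|\mu(A\cap B)-\mu(A)\mu(B)|,\qquad \beta(k):=\sup_{0\le H\le1}|EH-E^\otimes H|.$$

Here $A$ depends on $(x_i)_{i\le0}$, $B$ depends on $(x_i)_{i\ge k}$, and $H$ is a local function of these two sets of coordinates. One has $\alpha(k)\le\beta(k)$.

We say that $\mu$ has **range** $K$ if $\alpha(K)=0$. In that case any two sets of coordinates at distance at least $K$ are independent, even if they interlace. This is seen by splitting their union into maximal runs that belong to the same set.

We shall need a version of $\beta(k)$ that is stable when the remote past and future are reweighted. Let $\beta_\mu(k,M)$ be the infimum of the numbers $\delta\ge0$ such that

$$|EH-E^\otimes H|\le\delta\,Eu\,Ev\quad\text{whenever }0\le H\le uv. \tag{2}$$

In (2), $H$ is a local function of $(x_i)_{i\le0}$ and $(x_i)_{i\ge k}$, while $u\ge0$ is a local function of $(x_i)_{i\le-M}$ and $v\ge0$ is a local function of $(x_i)_{i\ge k+M}$. This coefficient is nonincreasing in $M$, is at least $\beta(k)$, and vanishes if $\mu$ has range $k$.

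**Theorem 1** (Holroyd and Liggett [7]): There is a stationary process with values in $\{1,2,3,4\}$ and range 2 in which adjacent values are almost surely different.

## III. Main Results

A countable family $\mathcal F$ of measurable functions $X\to[0,1]$ is a **Glivenko–Cantelli class** for $P_0$ if $\sup_{f\in\mathcal F}|\hat E_m(f;\mathbf x)-P_0f|\to0$ in mean under the i.i.d. law $P_0^{\mathbb Z}$. Countability is assumed only to ensure measurability.

**Theorem 2:** Let $a$ be a rate.

**(A)** Suppose (1) holds. Let $P_0$ be any probability measure on $X$, and let $\mathcal F$ be a Glivenko–Cantelli class for $P_0$. Then there are a stationary law $\tilde P$ with marginal $P_0$ and constants $\epsilon_m\to0$ such that $\alpha(k)\le\beta(k)\le a(k)$ for all $k\ge1$, and

$$\sup_{f\in\mathcal F}|\hat E_m(f;\mathbf x)-P_0f|\le\epsilon_m\quad\text{for all }m,\ \ \tilde P\text{-almost surely}. \tag{3}$$

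Moreover, $m^{-1}\log q(m,\epsilon;\tilde P)\to-\infty$ for every $\epsilon>0$ and every bounded measurable $f$, whether or not it belongs to $\mathcal F$.

**(B)** Suppose (1) fails. Let $\tilde P$ be any stationary law with $\alpha(k)\le a(k)$ for all $k$, and let $f$ be an indicator function with $0<P_0f<1$. Then there is an $\epsilon>0$ such that

$$q(m,\epsilon;\tilde P)\ge\epsilon\,e^{-12m}\quad\text{for all }m\ge1.$$

Recall that a subshift is **strictly ergodic** if it is minimal and carries exactly one invariant probability measure.

**Corollary 1:** Let $a$ be a rate. There is a strictly ergodic subshift of $\{0,1\}^{\mathbb Z}$ with more than one point, whose invariant measure satisfies $\alpha(k)\le a(k)$ for all $k$, if and only if (1) holds. The same is true with $\beta$ in place of $\alpha$.

Three lemmas are needed. The first removes all runs of $R$ ones from a Bernoulli sequence, at a cost exponentially small in $R$, while keeping the range equal to 2. The case $R=2$ is Shearer's measure [12], and processes without three consecutive ones are studied in [1]. We write $\pi(w)$ for the probability of a word $w$, and $|w|$ for its length.

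**Lemma 1:** Let $0<\rho\le1/4$ and $R\ge2$, and let $\pi_0$ be the i.i.d. law on $\{0,1\}^{\mathbb Z}$ with $\pi_0(1)=\rho$. There is a stationary law $\pi$ of range 2 with the following properties.

(a) $\pi(w)=0$ if $w$ contains $1^R$; $\pi(w)=\pi_0(w)$ if $|w|<R$; and $\pi(w)\le2^{|w|}\pi_0(w)$ for all $w$.

(b) For all words $w_1,w_5$ and all $\ell\ge1$,

$$\sum\big|\pi(w_1w_2w_3w_4w_5)-\pi(w_1w_2)\,\pi_0(w_3)\,\pi(w_4w_5)\big|\le\ell R^2(2\rho)^R\,\pi(w_1)\pi(w_5),$$

where the sum is over all words with $|w_2|=|w_4|=R$ and $|w_3|=\ell$.

*Proof:* For a word over $\{1,*\}$ with $s$ ones, set $\pi(w):=0$ if it contains $1^R$, and $\pi(w):=\rho^s$ otherwise. Extend $\pi$ multilinearly to words over $\{0,1,*\}$ by the rule $0=*-1$. Then

$$\pi(w0w')+\pi(w1w')=\pi(w*w')=\pi(w)\pi(w'). \tag{4}$$

Once $\pi$ is known to be nonnegative, (4) shows that it defines a stationary law of range 2, with $*$ standing for an unspecified symbol. The first two assertions of (a) follow from the definition.

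Call a binary word allowed if it does not contain $1^R$, and put $s_j(w):=\rho^{-j}\pi(w1^j)$ for $j\ge0$. This is zero if $w1^j$ is not allowed. We claim that, for each allowed $w$, the remaining numbers $s_j(w)$ are positive and within a factor 2 of one another. For the empty word they all equal 1. The claim passes from $w$ to $w1$ because $s_j(w1)=\rho s_{j+1}(w)$. It passes to $w0$ because, for $j<R$,

$$s_j(w0)=s_0(w)-\rho s_{j+1}(w)\in[s_0(w)/2,\ s_0(w)].$$

Hence $\pi\ge0$. Also $\pi(w1)\le2\rho\,\pi(w)$ and $\pi(w0)\le\pi(w)\le2(1-\rho)\pi(w)$, which completes (a).

For (b), let $w=w_1y$, where $y$ has a fixed length of at least $R$. Expand the zeros of $w$ from the right, stopping in each term as soon as a $*$ is chosen. Up to words ending in $1^R$, which contribute nothing, this gives

$$w=\sum_{i<R}c_i(w)\;w^{(i)}*1^i.$$

Here $w^{(i)}$ is $w$ with its last $i+1$ symbols deleted. The coefficient $c_i(w)$ is $\pm1$ if the $(i+1)$-st symbol from the right is 0, and is zero otherwise. Consequently

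$$\sum_y|c_i(w)|\,\pi(w^{(i)})=2^i\pi(w_1).$$

Expand $w'=y'w_5$ from the left in the same way, using an index $j<R$. The resulting expressions for $\pi(w1w')$ and $\rho\,\pi(w)\pi(w')$ differ only in the terms with $i+j+1\ge R$. In these terms the former has the factor 0 where the latter has $\rho^{i+j+1}$. By (4), replacing the central 1 by 0 changes only the sign of the difference. Therefore

$$\sum_{y,y'}\sum_{b\in\{0,1\}}|\pi(wbw')-\pi(w)\pi_0(b)\pi(w')|\le R^2(2\rho)^R\pi(w_1)\pi(w_5). \tag{5}$$

The same proof, with only $j=0$, applies when $w'$ is empty. Now detach the symbols of $w_3$ one at a time, from the right. The first step uses (5), and the other $\ell-1$ steps use its version with $w'$ empty. Adding the errors gives (b). ■

The second lemma provides a way to cut time into blocks. A randomly shifted periodic grid will not do, since its phase is never forgotten. Finitely dependent sets with bounded gaps are already constructed in [7]. We include a proof because we need a range that is linear in the spacing.

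**Lemma 2:** For each $i\ge0$ there is a stationary random set $\Gamma_i\subseteq\mathbb Z$, unbounded in both directions, whose consecutive points are at distances in $[2^i,2^{i+2}]$, and whose indicator process has range $2^{i+4}$.

*Proof:* Take $\Gamma_0=\mathbb Z$. Given $\Gamma_i$, colour its points in order with an independent copy of the process of Theorem 1. The coloured set is stationary. There is always a point of $\Gamma_i$ strictly between $0$ and $2^{i+4}$. So, given $\Gamma_i$, the colour sequences on the two sides of this gap are independent, and their laws do not depend on $\Gamma_i$. Thus the coloured set also has range $2^{i+4}$.

Go through the four colours in turn, and keep a point if no point already kept is at distance less than $2^{i+1}$ from it. Two points of $\Gamma_i$ at such a distance are consecutive, so they have different colours. Hence the set $\Gamma_{i+1}$ of kept points has gaps of at least $2^{i+1}$. Each discarded point has a kept neighbour within distance $2^{i+1}$, so the gaps are at most $2^{i+2}+2\cdot2^{i+1}=2^{i+3}$. Each decision depends only on the coloured set within distance $2^{i+3}$. The new range is therefore $2^{i+4}+2\cdot2^{i+3}=2^{i+5}$. ■

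The third lemma is the basic step of the construction. Given a measurable set $\mathcal B\subseteq X^g$, call an interval of $g$ consecutive times **bad** if the sample on it lies in $\mathcal B$, and **good** otherwise.

**Lemma 3:** Let $\mu$ be a stationary law of range $K$. Let $g\ge K$ be a power of two, and let $\mathcal B\subseteq X^g$ have probability $\rho\le1/4$ under $\mu$. Let $R\ge4$ be an integer, and put $n:=Rg$. Then there is a stationary law $\mu'$, with expectation $E'$, such that:

(a) $\mu'$ has range $40g$.

(b) If $F\ge0$ is a local function of $m$ consecutive coordinates, then $E'F\le8^{m/g}EF$. If $m\le g$, then $E'F=EF$.

(c) Almost surely under $\mu'$, every interval of length $10n$ contains a good interval.

(d) $\beta_{\mu'}(k,16n)\le\beta_\mu(k,n)+(16\rho)^R$ for all $k\ge1$.

*Proof:* If $\rho=0$, take $\mu'=\mu$. Otherwise, let $\pi$ be the law in Lemma 1. By Lemma 2 there is a random set $\Gamma$ with gaps in $[2g,8g]$ and range $32g$. Write $E_\Gamma$ for the average over $\Gamma$. To each $t\in\Gamma$ attach the block $[t,t+g)$, and let $\xi_t$ be the indicator that this block is bad. Distinct blocks are more than $K$ apart. So, for fixed $\Gamma$, the variables $\xi_t$ have the law $\pi_0$ under $\mu$.

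For a finite set $\Lambda\subset\Gamma$, let $\xi_\Lambda$ be the word formed by these indicators, with $*$ at any skipped points of $\Gamma$, and put

$$D_\Lambda:=\pi(\xi_\Lambda)/\pi_0(\xi_\Lambda).$$

Call a block relevant to a local function $F$ if it is at distance less than $g$ from the coordinates on which $F$ depends. Define

$$E'F:=E_\Gamma\,E[FD_\Lambda], \tag{6}$$

where $\Lambda$ includes all the relevant blocks. The inner expectation does not depend on the choice of $\Lambda$. Indeed, the indicator of any further block $t$ is independent of $(F,\xi_\Lambda)$, and integrating it out turns $D_{\Lambda\cup\{t\}}$ into $D_\Lambda$. Since $D_\Lambda\ge0$ and $ED_\Lambda=1$, formula (6) gives consistent, translation invariant finite-dimensional distributions. These define $\mu'$.

*Proof of (a).* Let $F$ and $G$ be local functions of the coordinates in $(-\infty,0]$ and $[40g,\infty)$ respectively. For large $N$, their relevant blocks are included in $\Lambda_1:=\Gamma\cap[-N,g)$ and $\Lambda_2:=\Gamma\cap(38g,N]$. A point of $\Gamma$ lies between these sets, so $D_{\Lambda_1\cup\Lambda_2}=D_{\Lambda_1}D_{\Lambda_2}$ by (4). Since $\mu$ has range $K$,

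$$E[FGD_{\Lambda_1\cup\Lambda_2}]=E[FD_{\Lambda_1}]\,E[GD_{\Lambda_2}].$$

The two factors depend on parts of $\Gamma$ that are more than $32g$ apart. Averaging gives $E'[FG]=E'F\,E'G$.

*Proof of (b).* The relevant blocks are consecutive, and there are at most $(m+3g)/(2g)+1$ of them. If $m\le g$, this is less than $R$, so $D_\Lambda=1$. If $m>g$, it is at most $3m/g$, so $D_\Lambda\le2^{3m/g}$.

*Proof of (c).* An interval of length $10n$ contains $R$ consecutive blocks. If all of them are bad, then $D_\Lambda=0$.

*Proof of (d).* By (a) we may assume that $k<40g$. Let $H,u,v$ be as in (2), with $M=16n$. Take $N$ large, and split $\Lambda:=\Gamma\cap[-N,N]$ into

$$\Lambda_-:=\Gamma\cap[-N,-5n],\quad\Lambda_0:=\Gamma\cap(-5n,k+5n),\quad\Lambda_+:=\Gamma\cap[k+5n,N].$$

The random sets $\Lambda_-$ and $\Lambda_+$ are independent, and $1\le|\Lambda_0|\le5R+21\le11R$. Put $U_\pm:=E_\Gamma D_{\Lambda_\pm}$. These are nonnegative local functions of mean one, depending on the coordinates in $(-\infty,-n]$ and $[k+n,\infty)$ respectively. By (6),

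$$E[uU_-]=E'u,\qquad E[vU_+]=E'v. \tag{7}$$

With $\eta:=11R^3(2\rho)^R$, we claim that

$$|E'H-E[HU_-U_+]|\le\eta\,E'u\,E'v. \tag{8}$$

The left side is at most $E_\Gamma E\big[uv\,|D_\Lambda-D_{\Lambda_-}D_{\Lambda_+}|\big]$. Fix $\Gamma$, and call a block central if it belongs to $\Lambda_0$ or is one of the $R$ nearest blocks on either side of $\Lambda_0$. The central blocks lie in $[-13n,k+13n+g]$. Their indicators are therefore independent of $u$, $v$ and the other indicators. Let $\Lambda'_\pm$ consist of the noncentral blocks of $\Lambda_\pm$. Integrating out the central indicators and applying Lemma 1(b) gives

$$E\big[uv\,|D_\Lambda-D_{\Lambda_-}D_{\Lambda_+}|\big]\le\eta\,E[uD_{\Lambda'_-}]\,E[vD_{\Lambda'_+}].$$

The two factors on the right are independent functions of $\Gamma$, with means $E'u$ and $E'v$. This proves (8).

Next, $HU_-U_+\le(uU_-)(vU_+)$. So (2) and (7) give

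$$|E[HU_-U_+]-E^\otimes[HU_-U_+]|\le\beta_\mu(k,n)\,E'u\,E'v.$$

Writing $\mathbf y$ for the past and $\mathbf z$ for the future, we have

$$E^\otimes[HU_-U_+]=\iint H(\mathbf y,\mathbf z)\;U_-(\mathbf y)\mu(d\mathbf y)\;U_+(\mathbf z)\mu(d\mathbf z).$$

Fix $\mathbf z$, and apply (8) to $H(\cdot,\mathbf z)$, with the constant $v(\mathbf z)$ in place of $v$. The factor $U_+$ drops out of (8), because it has mean one and is independent of the past. Thus replacing $U_-\mu(d\mathbf y)$ by $\mu'(d\mathbf y)$ changes the inner integral by at most $\eta\,v(\mathbf z)E'u$. By (7), it changes the double integral by at most $\eta E'uE'v$. In the same way, $U_+\mu(d\mathbf z)$ can then be replaced by $\mu'(d\mathbf z)$ at the same cost. Altogether,

$$\beta_{\mu'}(k,16n)\le\beta_\mu(k,n)+3\eta.$$

Finally $3\eta\le(16\rho)^R$, since $33R^3\le8^R$ for $R\ge4$. ■

**Proof of Theorem 2:** Steps 1–4 prove (A), and Step 5 proves (B).

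**Step 1: Iterating Lemma 3.** Start from $\mu_0:=P_0^{\mathbb Z}$. At stage $j=1,2,\ldots$, obtain $\mu_j$ from $\mu_{j-1}$ by Lemma 3, with parameters $g_j$, $\mathcal B_j$, $R_j$ and $n_j=R_jg_j$. Let $\rho_j$ be the probability of $\mathcal B_j$ under $\mu_{j-1}$. Call the sequence of stages **admissible** if

$$g_{j+1}\ge40g_j,\qquad n_{j+1}\ge16n_j,\qquad(16\rho_j)^{R_j}\le2^{-j}a(40g_j). \tag{9}$$

The first and third conditions supply the hypotheses $g\ge K$ and $\rho\le1/4$ of the lemma.

Consider an infinite admissible sequence. By Lemma 3(b), the law of any finite window is eventually constant in $j$. Hence there is a stationary limit $\tilde P$, and its marginal is $P_0$. By Lemma 3(a), Lemma 3(d) and induction,

$$\beta_{\mu_j}(k,16n_j)\le\sum_{i\le j:\ 40g_i>k}2^{-i}a(40g_i)\le a(k).$$

Since $\beta(k)$ is a supremum over local functions, $\tilde P$ satisfies $\beta(k)\le a(k)$ for all $k$.

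By Lemma 3(b), a local event that is null at some stage remains null at all later stages. So *the conclusion of Lemma 3(c) holds under $\tilde P$ for every stage*. Also, for each event $A$ that depends on $x_1,\ldots,x_m$,

$$\tilde P(A)\le8^{m\sum_j1/g_j}\mu_0(A)\le64^m\mu_0(A). \tag{10}$$

Condition (1) has not been used in this step.

**Step 2: Choosing the scales.** A **cost** is a measurable function $\Delta$ on nonempty finite strings over $X$ such that

$$0\le\Delta(y)\le|y|,\qquad\Delta(yz)\le\Delta(y)+\Delta(z).$$

Suppose finitely many admissible stages have produced a law $\mu$ of range $K$. Let $\Delta$ be a cost with $E\Delta(x_1,\ldots,x_m)=o(m)$ under $\mu$, and let $0<\epsilon<1$. In this step and the next we show that finitely many admissible stages can be appended so that, however the sequence is continued admissibly,

$$\Delta(x_1,\ldots,x_m)\le4\epsilon m\quad\tilde P\text{-almost surely, for all }m\ge m_0, \tag{11}$$

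where $m_0$ is a constant.

First, there is a $\lambda\in(0,1]$ such that

$$\mu\{\Delta(x_1,\ldots,x_g)>\epsilon g\}\le e^{-3\lambda g}\quad\text{for all large }g. \tag{12}$$

To see this, choose $s$ with $E\Delta(x_1,\ldots,x_s)+K\le\epsilon s/2$. Cut $[1,g]$ into pieces of length $s$ separated by gaps of length $K$. Then $\Delta(x_1,\ldots,x_g)$ is at most $s+K$ plus a sum of $\lfloor g/(s+K)\rfloor$ bounded i.i.d. variables, and this sum has mean at most $\epsilon g/2$. Hoeffding's inequality gives (12).

Put $\psi(k):=\max\{k,\log(1/a(k))\}$. By Cauchy condensation, (1) implies

$$\sum_i\frac{2^i}{\psi(2^i)}=\sum_i\min\Big\{1,\frac{2^i}{\log(1/a(2^i))}\Big\}=\infty,$$

and hence $\sum_k1/\psi(k)=\infty$.

Fix a power of two $B\ge\max\{64,2/\epsilon\}$. For each power $g$ of $B$, let $n(g)$ be the least power of $B$ that is at least $2\psi(64g)/\lambda$. Then $n(g)$ is nondecreasing, and $n(g)/g$ is an integer not less than 128. By condensation again, $\sum_g g/n(g)=\infty$. Among the values of $g$ that share the same $n(g)$, retain only the largest. This reduces the sum by a factor of at most 2. Along the retained sequence, both $g$ and $n(g)$ grow by a factor of at least $B$ at each step.

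Discard an initial segment of this sequence, so that its first term $g_*$ is as large as we wish. Use the successive terms as the new stages, with

$$n_j:=n(g_j),\qquad R_j:=n_j/g_j,\qquad\mathcal B_j:=\{y\in X^{g_j}:\Delta(y)>\epsilon g_j\}.$$

Stop as soon as the new stages satisfy

$$\sum_j1/R_j>10/\epsilon. \tag{13}$$

We check admissibility by induction. For large $g_*$, the first two conditions in (9) hold. By (12), and by Lemma 3(b) applied to the earlier new stages,

$$16\rho_j\le16\cdot8^{2g_j/g_*}e^{-3\lambda g_j}\le e^{-\lambda g_j},$$

again provided $g_*$ is large. Since $g_j\ge j$, it follows that

$$(16\rho_j)^{R_j}\le e^{-\lambda n_j}\le e^{-2\psi(64g_j)}\le e^{-g_j}a(40g_j)\le2^{-j}a(40g_j).$$

**Step 3: A covering argument.** Let $m_0$ be $10/\epsilon$ times the largest new $n_j$, and let $m\ge m_0$. Fix a path on which the conclusion of Lemma 3(c) holds for all the new stages. We select disjoint good intervals in $[1,m]$, going through these stages from the last to the first.

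At stage $j$, cut each maximal uncovered interval into segments of length $10n_j$ and one shorter remainder. In each segment, select one good interval of length $g_j$. At most $m/(10n_j)$ intervals are selected at this stage. The remainders at stage $j$ therefore have total length at most

$$10n_j\Big(1+\sum_{i>j}\frac m{10n_i}\Big)\le10n_j+\frac m{B-1}\le2\epsilon m.$$

Suppose more than $3\epsilon m$ points are uncovered at the end. Then, at every stage, the segments had total length at least $\epsilon m$. So stage $j$ covered at least $\epsilon m/(10R_j)$ new points. By (13), more than $m$ points were covered in all, which is impossible.

Thus at most $3\epsilon m$ points remain uncovered, and they contribute at most $3\epsilon m$ to the cost. The cost of each selected interval is at most $\epsilon$ times its length. Subadditivity now gives (11).

**Step 4: Completing the proof of (A).** Let $\{h_i\}$ be a sequence of measurable $[0,1]$-valued functions that is dense among all such functions in $L^1(P_0)$. Adjoin the functions $h_i/i$ to $\mathcal F$. They tend to zero uniformly, so $\mathcal F$ remains a Glivenko–Cantelli class. The function

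$$\Delta(x_1,\ldots,x_m):=\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m(f(x_i)-P_0f)\Big|$$

is a cost. Under any stationary law with range $K$ and marginal $P_0$, split the sample into $K$ arithmetic progressions, as in [14]. Each progression is i.i.d., so $E\Delta(x_1,\ldots,x_m)=o(m)$. We may therefore apply Steps 2 and 3 successively with $\epsilon=1/2,1/3,\ldots$. The limit law satisfies (3).

For the last assertion of (A), rescale so that $f$ takes values in $[0,1]$. Given $0<\delta<\epsilon/3$, choose $h_i$ with $P_0|f-h_i|\le\delta$. For large $m$, (3) shows that the empirical mean of $h_i$ is almost surely within $\epsilon/3$ of $P_0h_i$. For such $m$, (10) and the Chernoff bound give

$$q(m,\epsilon;\tilde P)\le64^m\mu_0\{\hat E_m(|f-h_i|;\mathbf x)>\epsilon/3\}\le64^m(3e\delta/\epsilon)^{\epsilon m/3}.$$

Since $\delta$ is arbitrary, the assertion follows.

**Step 5: Proof of (B).** For $j\ge0$ put $p_j:=2\cdot20^{-2^j}$, so that $p_0=1/10$ and $p_{j+1}=p_j^2/2$. Let $k_j$ be the least $k$ with $a(k)\le p_{j+1}$. If $k<k_j$, then $\log(1/a(k))<6\cdot2^j$. Exchanging the order of summation gives

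$$\sum_j(k_j-1)2^{-j}\le12\sum_k\frac1{\log(1/a(k))}<\infty.$$

Hence $\kappa:=\sum_jk_j2^{-j-1}$ is finite.

Let $p:=P_0f$ and $S_m:=\sum_{i=1}^m(f(x_i)-p)$. We claim that $\tilde P\{|S_l|>\kappa+1\}\ge1/5$ for some $l$. Suppose not. Taking $\theta=2\pi/N$ with $N$ a large integer, we then have $E\cos(\theta S_m)\ge2/5$ for all $m$. Let $T$ be the shift, and consider the unitary operator

$$V\phi:=e^{\mathrm i\theta(f(x_1)-p)}\,\phi\circ T.$$

It satisfies $V^m1=e^{\mathrm i\theta S_m}$. By the mean ergodic theorem, the averages of these functions converge to a bounded function $\phi$ with $V\phi=\phi$ and $\operatorname{Re}E\phi\ge2/5$. Since $f$ is integer-valued, $\phi^N\circ T=e^{2\pi\mathrm ip}\phi^N$. So the shift has an eigenvalue other than 1, which is impossible for an $\alpha$-mixing process. This proves the claim.

Changing the sign of the sums if necessary, we obtain $l_0$ such that $\tilde P\{S_{l_0}>s_0\}\ge p_0$, where $s_0:=\kappa+1$. Define

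$$l_{j+1}:=2l_j+k_j,\qquad s_{j+1}:=2s_j-k_j.$$

Suppose $\tilde P\{S_{l_j}>s_j\}\ge p_j$. Two stretches of length $l_j$, separated by $k_j$ samples, then both have sums above $s_j$ with probability at least $p_j^2-a(k_j)\ge p_{j+1}$. The samples between them contribute at least $-k_j$. By induction, $\tilde P\{S_{l_j}>s_j\}\ge p_j$ for all $j$. The definition of $\kappa$ gives

$$s_j\ge2^j,\qquad2^j\le l_j\le2^j(l_0+\kappa).$$

Put $\epsilon:=1/(2(l_0+\kappa))$. Given $m$, choose $j$ with $2m\le2^j<4m$. Cut $[1,l_j]$ into at most $2/\epsilon$ intervals of length $m$ and a shorter remainder. If $S_{l_j}>2^j$, the sums over the full intervals total more than $2^j-m\ge\epsilon l_j$, so one of them exceeds $\epsilon m$. By stationarity,

$$q(m,\epsilon;\tilde P)\ge\epsilon p_j/2\ge\epsilon\,20^{-4m}\ge\epsilon\,e^{-12m}.\qquad■$$

**Proof of Corollary 1:** On a strictly ergodic subshift with more than one point, both symbols have positive probability, and their frequencies converge uniformly. So (1) is necessary, by Theorem 2(B).

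Conversely, assume (1), and let $P_0$ be uniform on $\{0,1\}$. Enumerate the pairs $(w,\epsilon)$, where $w$ is a nonempty binary word and $\epsilon\in\{1/2,1/3,\ldots\}$. For each pair in turn, apply Steps 2 and 3 to

$$\Delta(y):=\frac{\big|N_w(y)-\mu(w)|y|\big|+|w|}{|w|+1},$$

where $N_w(y)$ counts the occurrences of $w$ in $y$, and $\mu$ is the current law. This is a cost, because concatenation creates fewer than $|w|$ new occurrences. Its mean is $o(|y|)$ by the ergodic theorem. Take $g_*\ge|w|$, so that $\tilde P(w)=\mu(w)$ by Lemma 3(b).

By (11), the frequency of each word $w$ converges to $\tilde P(w)$ uniformly on the support of $\tilde P$. This support therefore carries only one invariant measure. It is minimal because that measure has full support in it. ■

**Remark:** The first block length $g_1$ can be taken as large as desired. So the process in Theorem 2(A) can also be made exactly i.i.d. on every window of a prescribed length.

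## IV. An Application to PAC Learning

We now ask whether the word "probably" can be removed from "probably approximately correct." Accurate averages require most of the sample to be typical, which is why many scales were needed above. Learning from exact labels requires only one typical block, and as a result the threshold (1) disappears.

### A. The Learning Problem

We use the fixed distribution model of [13], [14]. Let $\mathcal F$ be a countable family of measurable functions $X\to[0,1]$, and put $d(f,h):=P_0|f-h|$. An algorithm sees the pairs $(x_i,f(x_i))$, $1\le i\le m$, for an unknown target $f\in\mathcal F$, and returns a hypothesis $h_m$. Its learning rate is

$$r(m,\epsilon;\tilde P):=\sup_{f\in\mathcal F}\tilde P\{d(f,h_m)>\epsilon\}.$$

The algorithm is **consistent** if $h_m$ always belongs to $\mathcal F$ and reproduces the observed labels.

### B. Known Results for Independent Inputs

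Call a sample **$\epsilon$-ambiguous** if two members of $\mathcal F$ at distance more than $\epsilon$ agree on it. Let $\omega(g,\epsilon)$ be the probability that an i.i.d. sample of size $g$ is $\epsilon$-ambiguous. The family has the **shrinking width property** [13] if $\omega(g,\epsilon)\to0$ as $g\to\infty$, for each $\epsilon>0$. A concept class of finite VC-dimension $D\ge1$ has this property for every $P_0$, and $\omega(g,\epsilon)\le1/32$ for some $g=O((D/\epsilon)\log(2/\epsilon))$; see [2].

With i.i.d. inputs the learning rate generally never reaches zero. If two targets at distance more than $2\epsilon$ agree on a set of positive measure, then the whole sample falls in that set with positive probability.

### C. Learning with Zero Failure Probability

**Theorem 3:** **(A)** Let $a$ be any rate, and suppose $\omega(g,\epsilon)\le1/32$. Then there is a stationary law $\tilde P$, with marginal $P_0$ and $\beta(k)\le a(k)$ for all $k$, under which every consistent algorithm satisfies

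$$r(m,\epsilon;\tilde P)=0\quad\text{for all }m\ge50\,g\log_2\frac1{a(80g)}.$$

If $\mathcal F$ has the shrinking width property, there is a single stationary law with marginal $P_0$ and $\beta\le a$ under which every consistent algorithm satisfies $r(m,\epsilon;\tilde P)=0$ for every $\epsilon>0$ and all $m\ge m_0(\epsilon)$.

**(B)** Suppose two members of $\mathcal F$ are at distance more than $2\epsilon$, and the set on which they differ has measure $p\le2/9$. Put $k:=\lfloor2/(9p)\rfloor$. Then, for every stationary law with marginal $P_0$ and every algorithm,

$$2\,r(m,\epsilon;\tilde P)\ge(2/3)^{m/k+2}-3\alpha(k). \tag{14}$$

*Proof:* (A) Round $g$ up to a power of two $g'<2g$. Apply Lemma 3 once to the i.i.d. law, with block length $g'$, with $\mathcal B$ the set of $\epsilon$-ambiguous samples, and with

$$R:=\lceil\log_2(1/a(80g))\rceil+2.$$

The new law has $\beta(k)\le2^{-R}\le a(80g)\le a(k)$ for $k<40g'$, and $\beta(k)=0$ for all other $k$. Almost surely, every window of length $10Rg'\le50g\log_2(1/a(80g))$ contains a sample that is not $\epsilon$-ambiguous. A consistent hypothesis agrees with the target on this sample, so it is within $\epsilon$ of the target.

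For the second assertion, use Step 1 of the proof of Theorem 2, with $\mathcal B_j$ the set of $(1/j)$-ambiguous samples of length $g_j$. If $\mu_{j-1}$ has range $K$, then the samples at multiples of $K$ are i.i.d., so $\rho_j\le\omega(\lfloor g_j/K\rfloor,1/j)$. Choose a power of two $g_j$ so large that the first condition in (9) holds and $\rho_j\le1/32$. Then choose $R_j$ so large that the other two conditions hold. The limit law has $r(m,1/j;\tilde P)=0$ for all $m\ge10n_j$.

(B) We use the local lemma recursion for a path (see [12]), with an error term. Let $A$ be the set on which the two functions differ. If the sample misses $A$, the algorithm sees the same data for both targets, and it errs by more than $\epsilon$ for at least one of them. So $2r(m,\epsilon;\tilde P)$ is at least the probability of missing $A$.

Divide time into blocks of length $k$. Each block meets $A$ with probability at most $2/9$. Let $u_i$ be the probability that the first $i$ blocks miss $A$, with $u_0=1$. The difference $u_i-u_{i+1}$ is at most the probability that blocks $1,\ldots,i-1$ miss $A$ while block $i+1$ meets it. Hence, for $i\ge1$,

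$$u_{i+1}\ge u_i-\tfrac29u_{i-1}-\alpha(k).$$

The numbers $v_i:=u_i-u_{i-1}/3$ thus satisfy $v_1\ge4/9$ and $v_{i+1}\ge\frac23v_i-\alpha(k)$. It follows that $u_i\ge v_i\ge(2/3)^{i+1}-3\alpha(k)$. Taking $i=\lceil m/k\rceil$ gives (14). ■

The two parts match for a class of two concepts at distance $3\epsilon$, where one can take $g=\lceil4/(3\epsilon)\rceil$. Consider the least $m$ at which some input law with $\alpha\le a$ allows zero failure probability. For small $\epsilon$, it lies between

$$\frac c\epsilon\log\frac1{a(\lfloor c/\epsilon\rfloor)}\qquad\text{and}\qquad\frac C\epsilon\log\frac1{a(\lceil C/\epsilon\rceil)},$$

where $c,C>0$ are absolute constants. This is the familiar i.i.d. sample size $\epsilon^{-1}\log(1/\delta)$, with the confidence parameter $\delta$ replaced by the mixing rate at a lag of order $1/\epsilon$. It has order $\epsilon^{-1}\log(1/\epsilon)$ for polynomial rates, and order $\epsilon^{-1-\gamma}$ for $a(k)=\frac14e^{-k^\gamma}$, for every $\gamma>0$.

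The positivity of $a$ cannot be dropped. If the inputs have finite range and a concept class contains pairs at arbitrarily small positive distance, then (14) shows that $r(m,\epsilon;\tilde P)>0$ for all $m$, once $\epsilon$ is small.

## V. Discussion and Conclusions

We have determined the mixing rates at which the failure probabilities $q$ and $r$ can vanish at finite sample sizes. For empirical means, the rate must satisfy $\sum_k1/\log(1/a(k))=\infty$. The criterion is the same for $\alpha$-mixing and $\beta$-mixing, and the same for one indicator function as for a whole Glivenko–Cantelli class. For learning a family with the shrinking width property, every positive rate suffices, while finite range in general does not. One consequence is that geometric mixing, which yields nearly exponential upper bounds on deviation probabilities [10], implies no positive lower bound on them at all.

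The processes constructed here depend on $P_0$ and $\mathcal F$, though not on the target function. Theorem 2 decides when a deterministic envelope $\epsilon_m\to0$ exists, but we have not optimized it. The best possible order of $\epsilon_m$ for a given rate remains open, even for a single indicator function under geometric mixing.
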